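# Cooperative Target Capture under Unknown Speed Variations: A Sharp Threshold over Switched Dynamic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when vehicles that can steer, but cannot control their speeds, are able to reach a stationary target in 3D at exactly the same instant. Vehicle $i$ has minimum turning radius $\rho_i$. Its speed $V_i\ge v_i$ is exogenous, measured exactly, and not known in advance. Guidance laws are deterministic and use a common clock. The switched directed network spreads information within a known time but may have brief outages. For speeds with $|\ddot V_i|\le M_i$, we prove that a distributed law can guarantee simultaneous capture if and only if $M_i\le v_i^3/(32\rho_i^2)$ for every vehicle. The remaining results concern vehicles with a common ratio $\rho_i/v_i$. For $n$ such vehicles with equal normalized bounds, permanent all-to-all communication raises the constant $1/32$ by at most $1/(4\sqrt{n-1})$. If the speeds are only confined to a band of small relative width $\delta$, and the vehicles start at least one turning radius from the target, the optimal worst-case spread of arrival times has order $\delta^{3/2}$. A distributed law attains it within an asymptotic factor of two. If instead the second differences of the normalized speeds at lag $h$ are bounded by $\delta h^\alpha$, with $0\le\alpha<2$, the optimal order is $\delta^{3/(2-\alpha)}$.

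## I. Introduction

A vehicle without radial acceleration can change its arrival time only by changing the length of its path. Impact-time guidance [2] and cooperative simultaneous capture [3] both rest on this mechanism, which weakens quickly near the target. With a bounded turning radius, a direct approach of duration $\tau$ can be lengthened only by an amount of order $\tau^3$. Errors in the predicted speed keep acting until arrival.

Sinha and Kumar [1] studied 3D simultaneous capture over switched graphs using lateral acceleration alone. They included a lumped uncertainty of bounded rate in the time-to-go and left persistent uncertainty for separate investigation. Their analysis assumes constant speeds and does not impose an acceleration limit. It raises the question of how much timing uncertainty steering can remove at all.

For constant speeds, max-consensus has been combined with circular or Dubins-type maneuvers to obtain planar simultaneous arrival [4], [5]. For varying speeds, existing laws predict the speed and update the time-to-go in flight [6]–[8]. The recent work [9] corrects timing errors by steering across curved streamlines. It proves exact arrival at nominal speed, without a turn-rate limit, and examines persistent wind in simulation. To our knowledge, earlier work gives neither a necessary and sufficient condition for exact timing under unknown speed variations nor the optimal error when exact timing is impossible.

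We address both questions for a kinematic model with bounded turning radius, deterministic laws, and exactly measured exogenous speeds. The contributions are as follows.

- Over switched networks that allow brief outages, exact simultaneous capture can be guaranteed if and only if $M_i\rho_i^2/v_i^3\le1/32$ for all $i$. This holds for every $n\ge2$ and every initial configuration away from the target (Theorems 1 and 2).
- For vehicles with identical normalized parameters, the threshold under full information tends to $1/32$ as $n\to\infty$ (Theorem 3). In this sense, continuous cooperation gives a large swarm no advantage over agreeing once on an arrival time.
- For rougher speeds, equal ratios $\rho_i/v_i$, and initial ranges of at least one turning radius, we determine the optimal order of the arrival spread (Theorems 4 and 5).

Agreeing on an arrival time by max-consensus is an established idea [4], [5], [9], as is predicting the remaining travel from the speed [6]–[8]. Turn-then-straight paths are classical [10], [11], and keeping the state in a robustly invariant set is standard in differential games [12]. The new ingredients are a steering law that absorbs revisions of the remaining path length at the largest possible rate, and an inequality for space curves showing that this rate cannot be exceeded.

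Section II formulates the problem, and Section III contains the results and proofs. Section IV gives numerical values of the bounds, and Section V concludes.

## II. Background and Problem Formulation

Consider $n\ge2$ vehicles and a target at the origin of $\mathbb R^3$. Vehicle $i$ has position $x_i$, unit heading $e_i$, and kinematics

$$
\dot x_i=V_i(t)e_i,\qquad \dot e_i=V_i(t)u_i,\qquad u_i\perp e_i,\qquad |u_i|\le 1/\rho_i. \tag{1}
$$

The control $u_i$ is measurable, and the lateral acceleration is $V_i^2u_i$. The range is $r_i=|x_i|$, with $r_i(0)>0$. The effective lead angle $\sigma_i\in[0,\pi]$ is the angle between $e_i$ and $-x_i$, so that $\dot r_i=-V_i\cos\sigma_i$.

**Assumption 1.** Each $V_i$ is an exogenous, measurable, locally bounded function on $[0,\infty)$ with a known lower bound $v_i>0$. Each vehicle measures its own state and speed exactly and may store their history. The vehicles share a clock.

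The *normalized units* of vehicle $i$ measure length in multiples of $\rho_i$ and time in multiples of $\rho_i/v_i$. In these units $V_i\ge1$ and $|u_i|\le1$. We consider three classes of normalized speeds $V\ge 1$:

- $\mathcal S(\mu)$, in which $\dot V$ is Lipschitz with constant $\mu$;
- $\mathcal B(\delta)$, in which $V\le1+\delta$;
- $\mathcal H(\omega)$, in which $|V(t)-2V(t-h)+V(t-2h)|\le\omega(h)$ whenever $t\ge2h>0$.

The physical bound $|\ddot V_i|\le M_i$ corresponds to $\mathcal S(\mu_i)$ with

$$
\mu_i=M_i\rho_i^2/v_i^3. \tag{2}
$$

Each vehicle's speed may be any member of its class, regardless of the other speeds.

**Definition 1.** A piecewise constant directed graph $\mathcal G_{\eta(t)}$ is *$D$-connected* if, for every $t\ge0$ and every ordered pair of vehicles, a directed path joins the pair whose successive edges are active at increasing times in $[t,t+D]$.

Messages cross active edges instantaneously. A network that switches among connected undirected graphs, as in [1], is $D$-connected for every $D>0$.

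**Definition 2.** A *scenario* consists of the speed histories and the switching signal. A deterministic law is *causal* if the scenario up to time $t$ determines all motions up to time $t$. It is *distributed* if, in addition, each vehicle uses only its own measurements, its active links, and the messages it has received.

A causal law may therefore be centralized, discontinuous, and have unlimited memory.

**Problem.** Given $D>0$ and the speed classes, decide whether a distributed law can ensure, in every admissible scenario with a $D$-connected network, that all vehicles are at the target at one common time. If it cannot, determine the smallest worst-case *spread* $\Sigma=\max_it_i-\min_it_i$ of the capture times $t_i$.

In our constructions, $t_i$ is the first time at which $x_i=0$. In our lower bounds, it may be any such time, so aborted and repeated approaches are allowed. We set $\Sigma=\infty$ if some vehicle never arrives, and write $y_+=\max\{y,0\}$.

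## III. Cooperative Target Capture Guidance and Its Limits

### A. Flying a path whose length is revised in flight

We first consider one vehicle in normalized units. It moves in a fixed plane containing the target, its initial position, and its initial heading. In this subsection, primes on state variables denote derivatives with respect to the arc length $s$.

Suppose that the target can be reached by turning toward it through an angle $a\in[0,\pi)$ on a unit circle and then flying straight for a distance $z>0$. Its forward and lateral coordinates in the body frame are then

$$
X=\sin a+z\cos a,\qquad Y=1-\cos a+z\sin a. \tag{3}
$$

This path has length $\ell=a+z$. Since $r^2=z^2+2Y$, we have $z\le r\le\ell$. Write the signed curvature in the direction of $Y$ as $1-k$. The constraint in (1) becomes $0\le k\le2$.

**Lemma 1.** *While $z>0$, the motion is described by*

$$
a'=-1+k\Big(1+\frac{\sin a}{z}\Big),\qquad z'=-k\Big(\cos a+\frac{\sin a}{z}\Big). \tag{4}
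$$

*In particular, $\ell'=-1+kA^2/2$, where $A=2\sin(a/2)$.*

*Proof.* In the body frame, $X'=-1+(1-k)Y$ and $Y'=-(1-k)X$. Differentiating (3) along (4) gives these equations, and the Jacobian determinant of (3) is $-z\ne0$. Adding the equations in (4) gives $\ell'$. ∎

Let $a_o\in(2.02,2.03)$ solve $\tan a_o=-a_o$. At $a=z=a_o$, we have $X=0$ and $Y=r_o:=1+\sqrt{1+a_o^2}\in(3,4)$. The vehicle can hold this state by circling the target at radius $r_o$. We call this circle the *holding orbit*.

**Lemma 2.** *Over any $D$-connected network, all vehicles can learn, by time $D$, the number*

$$
T=D+\max_i\frac{r_i(0)+35\rho_i}{v_i}. \tag{5}
$$

*Vehicle $i$ can be on its holding orbit by time $T-10\rho_i/v_i$ without having met the target.*

*Proof.* Each vehicle starts with its own term in (5) and relays the largest value it has seen. Definition 1 gives agreement by time $D$.

Use normalized units, and let $r,\sigma$ be the initial range and lead angle. The turning circle on the side opposite to the target has its center at distance $\sqrt{r^2+2r\sin\sigma+1}>1$ from the target. Follow it until the heading points directly away from the target. The range is then at most $r+1$.

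Fly straight for a distance $5$. Either turning circle now has its center at a distance between $5$ and $r+7$, and so lies outside the holding orbit. Follow one of them to a common tangent, and follow that tangent to the orbit. This path avoids the target and has length at most $4\pi+5+(r+7)<r+25$. ∎

No communication is needed after this step. In normalized units, set $\tau=T-t$ and $t_0=T-10$. Each vehicle maintains a forecast $P$ of the distance it has yet to fly and revises it only upward.

**Definition 3.** A *budget* with parameter $v\in(0,1]$ is a locally absolutely continuous function $P$ on $[t_0,\infty)$, computed causally from the vehicle's speed, such that $P(t_0)\ge5$ and

$$
\dot P=-V+\nu,\qquad 0\le\nu\le\frac{v^3\tau_+^2}{32}\ \text{ a.e.},\qquad P\ge v\tau\ \text{ for }t\le T. \tag{6}
$$

**Lemma 3.** *For every budget, a vehicle on the holding orbit at time $t_0$ can steer causally, subject to (1), so that it first reaches the target exactly at the first zero of $P$.*

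*Proof.* Replacing $t$ by $vt$ preserves $V\ge1$ and reduces (6) to the case $v=1$. The vehicle stays on the orbit until $P$ first equals $2a_o<4.06$. Put $g=\nu/V$. From then on, while $P>0$,

$$
P'=-1+g,\qquad 0\le g\le P^2/32<0.52. \tag{7}
$$

Thus $P$ decreases to zero. Define the margin $m=P-\ell$, which satisfies $m'=g-kA^2/2$.

Call a state *matched* if $m=0$ and $a\le z$. The state at departure from the orbit is matched. From a matched state, apply one of two maneuvers.

- **Tracking.** If $A>P/\sqrt{32}$, use $k=2g/A^2$ until $A=P/\sqrt{32}$.
- **Recovery.** If $A\le P/\sqrt{32}$, let $p$ be the current value of $P$. Follow the current turn-then-straight path for a distance $p/1000$. Then use $k=2$ until $m=0$. This second part is empty if $m$ is already zero.

Both maneuvers have $k\in[0,2]$. We show that each leads to a matched state, unless $P$ reaches zero first.

*Step 1: tracking.* Here $m$ remains zero, and (4) gives

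$$
(z-a)'\ge 1-\frac{(a+z)^2}{32(1-\cos a)}\Big(1+\cos a+\frac{2\sin a}{z}\Big).
$$

At $z=a$, the right side equals $1-(b+b^2)/2$, where $b=(a/2)\cot(a/2)\in(0,1)$. It is therefore positive there and nearby, so $a\le z$ is preserved. The closed-loop equations are measurable in $s$ and locally Lipschitz in $(a,z)$, since $z\ge P/2$ and $A\ge P/\sqrt{32}$. They have a unique solution until tracking ends or $P$ vanishes.

*Step 2: initial estimates for recovery.* Measure $s$ from the start of the recovery. Let the subscript $1$ denote values at $s_1=p/1000$. The angle $a$ does not increase on $[0,s_1]$, so $A_1\le p/\sqrt{32}<0.72$ and $a_1\le1.03A_1$. Hence $a_1<z_1$ and

$$
0\le d:=a_1-A_1\le a_1^3/24\le0.005p.
$$

For $s\ge s_1$, define

$$
\lambda=p-s-d,\qquad \varphi=A/\lambda.
$$

Then $\lambda_1=z_1+A_1\ge0.994p$ and $\varphi_1<0.18$.

At the start of the recovery, $\tau_+\le p$. Since $V\ge1$, covering a distance $s$ takes at most time $s$. By (6), the integral of $\nu$ over this time is at most $\int_0^s(p-\xi)^2/32\,d\xi$, provided $s\le p$. Thus, during the second part of the recovery,

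$$
m(s)\le\bar m(s):=\int_0^s\frac{(p-\xi)^2}{32}\,d\xi-\int_{s_1}^sA(\xi)^2\,d\xi. \tag{8}
$$

In particular, $\bar m(s_1)\le p^3/32000<10^{-4}\lambda_1^3$.

*Step 3: geometry of recovery.* Suppose $m(s_1)>0$. Consider the maximal interval starting at $s_1$ on which

$$
m>0,\qquad a<z,\qquad \lambda>0,\qquad \varphi<0.48.
$$

On this interval, $a<2.03$ and $z<4.06$. Put $c=\cos(a/2)$ and $w=\sin a/z$, so that $0\le w\le c$. Equations (4) with $k=2$ give $a'=1+2w$, $A'=c(1+2w)$, and

$$
\begin{aligned}
(z+A-\lambda)'&=(1-c)(3+4c-2w)\ge0,\\
(z-a+2A-\lambda)'&=2(1-c)(1+2c-2w)\ge0.
\end{aligned}
$$

Consequently,

$$
z\ge\lambda(1-\varphi),\qquad z-a\ge\lambda(1-2\varphi)-d. \tag{9}
$$

Also, $s-s_1\le a\le1.2A\le0.576\lambda$. Therefore $\lambda\ge0.63p$ and $d\le0.008\lambda$, and (9) gives $z-a\ge0.032\lambda$. The interval is thus bounded, and it can end only with $m=0$ or $\varphi=0.48$. Moreover,

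$$
\bar m'=(\lambda+d)^2/32-A^2\le\lambda^2(0.032-\varphi^2). \tag{10}
$$

The function $\varphi$ increases, because $\lambda\varphi'=A'+\varphi>0$. If $\varphi\le0.23$, then $A<0.934$ and $c^2>0.78$, so

$$
A'=c+2Ac^2/z\ge1-A^2/4+0.38A\ge1.
$$

Throughout the interval, (9) gives $A'\le1+2A/z\le(1+\varphi)/(1-\varphi)$. Writing $\psi=\varphi-0.23$, we obtain

$$
\lambda\varphi'\ge1+\varphi\quad(\varphi\le0.23),\qquad
\lambda\varphi'\le1.88+6\psi\quad(0.23\le\varphi\le0.48). \tag{11}
$$

For the second bound, it suffices to check the convex function $\varphi+(1+\varphi)/(1-\varphi)$ at the two endpoints.

*Step 4: termination of recovery.* Define

$$
\Psi(\varphi)=
\begin{cases}
10^{-4}+(\varphi+\varphi^2)/30-0.3\varphi^3,&0\le\varphi<0.23,\\
0.006-\psi^2/10,&0.23\le\varphi\le0.48.
\end{cases}
$$

The first branch increases and stays below $0.006$, and the second decreases. On the respective branches,

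$$
\begin{aligned}
(1+\varphi)\frac{d\Psi}{d\varphi}-3\Psi-(0.032-\varphi^2)&=\frac{31}{30000}+\frac{\varphi^2}{15}>0,\\
(1.88+6\psi)\frac{d\Psi}{d\varphi}-3\Psi-(0.032-\varphi^2)&=0.0029+0.084\psi+0.1\psi^2>0.
\end{aligned}
$$

By (10) and (11), $\lambda^3\Psi(\varphi)-\bar m$ increases on each branch. It is positive at $s_1$ and jumps upward at $\varphi=0.23$. Hence $m\le\bar m<\lambda^3\Psi(\varphi)$. Since $\Psi(0.48)<0$, the margin vanishes before $\varphi$ reaches $0.48$. The recovery ends in a matched state.

*Step 5: arrival.* By (7), each recovery reduces $P$ by at least $0.00048p$. Each completed tracking maneuver is followed by a recovery. Only finitely many maneuvers therefore occur while $P$ exceeds any fixed positive number, and the motion is defined up to the first zero of $P$. Before that time, $0<z\le r\le\ell\le P$, which proves the claim. ∎

### B. The threshold for exact simultaneous capture

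It remains to find a budget that vanishes exactly at $T$. We use a lower bound on the distance that the vehicle will cover before $T$.

**Theorem 1.** *Suppose that $V_i\in\mathcal S(\mu_i)$ with $\mu_i\le1/32$ for all $i$. There is a distributed law under which, from every initial configuration with $r_i(0)>0$ and over every $D$-connected network, all vehicles first reach the target at the time $T$ in (5).*

*Proof.* Apply Lemma 2, and work in the normalized units of one vehicle. On $[t_0,T]$, set

$$
P=\max\Big\{\tau,\ V\tau+\tfrac12\dot V\tau^2-\tfrac16\mu\tau^3\Big\}, \tag{12}
$$

and continue with $\nu=0$ after $T$. Almost everywhere, $\dot P$ is the derivative of an active branch. On the second branch,

$$
\nu=\tfrac12(\ddot V+\mu)\tau^2\in[0,\mu\tau^2].
$$

On the first branch, $\nu=V-1\ge0$. When that branch is active,

$$
\nu\le-\tfrac12\dot V\tau+\tfrac16\mu\tau^2.
$$

Since $1\le V(T)\le V+\dot V\tau+\mu\tau^2/2$, we also have $-\dot V\tau/2\le\nu/2+\mu\tau^2/4$. Together these give $\nu\le5\mu\tau^2/6$.

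Thus $P$ is a budget with $v=1$. Its first zero is $T$, and Lemma 3 applies. ∎

The theorem needs no upper bound on the speed, and the critical value $\mu_i=1/32$ is included.

The converse rests on an inequality for arbitrary space curves. Consider a curve of curvature at most one that ends at the origin, parametrized by its *remaining* length $\lambda\in(0,\pi/2]$. Put

$$
Z=|x\times e|=r\sin\sigma,\qquad R=\frac{\lambda-r}{\lambda^3},\qquad
\chi=R-\frac{Z^2}{6\lambda^4},\qquad H=r+\frac{Z^2}{6r}.
$$

The quantity $H$ depends only on the current state, whereas $\chi$ also depends on the rest of the path.

**Lemma 4.** *The following hold, with absolute implied constants.*

1. *$r\ge\sin\lambda$, $\ \sigma\le\lambda/2$, and $0\le R\le1/24$.*
2. *$\chi\ge-1/96$.*
3. *$H=\lambda-\lambda^3\chi+O(\lambda^5)$.*
4. *Almost everywhere, $dR/d\log\lambda=-3\chi+O(\lambda^2)$ and $|d\chi/d\log\lambda|\le1/2$.*

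*Proof.* After a distance $s$, the heading has turned by at most $s$. The chord to the origin therefore has a component at least $\sin\lambda$ along $e$, and a component at most $1-\cos\lambda$ normal to $e$. This gives the first two bounds in item 1. The third follows from $\lambda-r=\int_0^\lambda(1-\cos\sigma)\,ds$.

Differentiating $x\times e$ gives $|dZ/d\lambda|\le r\le\lambda$. Hence $Z(\lambda)=(\lambda^2-\zeta^2)/2$ for some $\zeta\in[0,\lambda]$, and $Z(s)\ge(s^2-\zeta^2)/2$ for $s\in[\zeta,\lambda]$. Using $1-\cos\sigma\ge\frac12\sin^2\sigma$ and $r(s)\le s$, we obtain

$$
\lambda-r\ge\int_\zeta^\lambda\frac{(s^2-\zeta^2)^2}{8s^2}\,ds
=\frac{Z(\lambda)^2}{6\lambda}-\frac{\zeta^2(\lambda-\zeta)^2}{6\lambda}
\ge\frac{Z(\lambda)^2}{6\lambda}-\frac{\lambda^3}{96}. \tag{13}
$$

This is item 2. Item 3 follows from $Z\le\lambda^2/2$ and $r=\lambda+O(\lambda^3)$.

Finally, put $q=Z/\lambda^2\in[0,1/2]$. Then

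$$
\frac{dR}{d\log\lambda}=\frac{1-\cos\sigma}{\lambda^2}-3R=\frac{q^2}{2}-3R+O(\lambda^2).
$$

Both $(1-\cos\sigma)/\lambda^2$ and $3R$ lie in $[0,1/8]$, and $|dq/d\log\lambda|\le2$. Thus $|d\chi/d\log\lambda|\le1/8+1/3<1/2$. ∎

Equality in the last step of (13) occurs at $\zeta=\lambda/2$. This corresponds to the boundary $a=z$ in Lemma 3, and it explains why the two arguments give the same constant.

We next describe the speed perturbations used in the converse. Fix $\mu>0$, an integer $N\ge1$, a time $T_0$, and a small $\varepsilon>0$. Set

$$
t_a=T_0-2\varepsilon,\qquad h=\frac1{3\sqrt N},\qquad
\hat t_j=T_0-\varepsilon e^{-jh}\ \ (1\le j\le N),\qquad \hat t_0=T_0+\varepsilon.
$$

For $0\le j\le N$, let $\theta_j=\hat t_j-t_a\in(\varepsilon,3\varepsilon]$. *Pulse $j$* starts from $V=1$ and $\dot V=0$ at $t_a$. It uses $\ddot V=\mu,-\mu,\mu$ for consecutive durations $\theta_j,2\theta_j,\theta_j$, and has $V=1$ thereafter.

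Each pulse belongs to $\mathcal S(\mu)$, satisfies $1\le V\le1+9\mu\varepsilon^2$, and ends by $t_a+12\varepsilon$. Pulse $j$ agrees with pulse $0$ until $\hat t_j$.

Call a vehicle *on final approach* at $t_a$ if some admissible path of length $2\varepsilon$ takes it to the target. Its range is then $2\varepsilon+O(\varepsilon^3)$. By item 1 of Lemma 4, under any pulse, every time $T'\in[t_a,t_a+1]$ at which it is at the target satisfies

$$
T'=T_0+O(\varepsilon^3). \tag{14}
$$

Here and in the next lemma, implied constants depend only on $\mu$ and $N$.

**Lemma 5.** *Let $\mu>1/32+1/(4\sqrt N)$, and let $\varepsilon$ be sufficiently small in terms of $\mu$ and $N$. Consider motions $0,\dots,N$, each on final approach at $t_a$, where motion $j$ has pulse $j$ as its speed. If*

$$
H_j(\hat t_j)\ge H_0(\hat t_j)\qquad(1\le j\le N), \tag{15}
$$

*then these motions are not all at the target at a common time in $[t_a,t_a+1]$.*

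*Proof.* Suppose that $T'$ is such a time. By (14), $\hat t_N<T'<\hat t_0$. The remaining length of motion $0$ at $\hat t_j$ is

$$
\lambda_j=\varepsilon e^{-jh}\big(1+O(\varepsilon^2)\big),
$$

and $T'-\hat t_j$ satisfies the same estimate. On $[\hat t_j,T']$, motion $j$ is slower than motion $0$ by $\mu(t-\hat t_j)^2$. Its remaining length at $\hat t_j$ is therefore $\lambda_j-\mu\lambda_j^3/3+O(\varepsilon^5)$. Items 2 and 3 of Lemma 4 give

$$
\begin{aligned}
H_j(\hat t_j)&\le\lambda_j-\Big(\frac\mu3-\frac1{96}\Big)\lambda_j^3+O(\varepsilon^5),\\
H_0(\hat t_j)&=\lambda_j-\chi_0(\lambda_j)\lambda_j^3+O(\varepsilon^5).
\end{aligned}
$$

By (15) and the Lipschitz bound in item 4,

$$
\chi_0(\varepsilon e^{-jh})\ge\frac\mu3-\frac1{96}-O(\varepsilon^2).
$$

Integrate $\chi_0$ with respect to $\log\lambda$ over the $N$ adjacent intervals of length $h$ centered at the points $\log\varepsilon-jh$. Items 1 and 4 give

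$$
Nh\Big(\frac\mu3-\frac1{96}-\frac h8\Big)-O(\varepsilon^2)
\le\int\chi_0\,d\log\lambda\le\frac1{72}+O(\varepsilon^2).
$$

Substituting the value of $h$ yields $\mu\le1/32+1/(4\sqrt N)+O(\varepsilon^2)$, a contradiction. ∎

**Theorem 2.** *Let $n\ge2$ and $D>0$, and suppose that $\mu_i>1/32$ for some $i$. For every distributed law and every initial configuration with $r_j(0)>0$, there are speeds $V_j\in\mathcal S(\mu_j)$ and an undirected $D$-connected network for which the vehicles are never all at the target at the same time.*

*Proof.* Take $i=1$, use its normalized units, and choose $N$ with $\mu:=\mu_1>1/32+1/(4\sqrt N)$. Keep every other vehicle at its constant minimum speed. Fix $\varepsilon$ small enough for Lemma 5, with

$$
2\varepsilon<r_1(0),\qquad 14\varepsilon<1,\qquad 3\varepsilon<\min\{D,\rho_2/v_2\}.
$$

Start with $V_1\equiv1$ and the complete graph. If no simultaneous capture occurs, we are done. Otherwise, let $T_0$ be the first such time. Vehicle 1 is on final approach at $t_a=T_0-2\varepsilon$. Remove all its links during $[t_a,T_0+\varepsilon]$, and give it one of the pulses $0,\dots,N$.

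We claim that some pulse prevents simultaneous capture throughout $[t_a,t_a+1]$. By (14), such a capture would have to occur during the outage. The motion of vehicle 2 during the outage does not depend on the pulse. By item 1 of Lemma 4, vehicle 2 is at the target at most once in that interval.

If every pulse allowed simultaneous capture, all $N+1$ resulting motions of vehicle 1 would therefore reach the target at the same time. By causality, motions $j$ and $0$ agree until $\hat t_j$, so (15) holds with equality. This contradicts Lemma 5 and proves the claim.

Adopt such a pulse. The new scenario has no simultaneous capture up to $t_a+1$. It has constant speeds and a complete graph after $t_a+12\varepsilon$. If a later simultaneous capture occurs, repeat the construction at the first one.

Successive modifications begin more than $1-2\varepsilon$ apart, so they neither overlap nor accumulate. The resulting speeds are admissible. The network is $D$-connected because its isolated outages are shorter than $D$. By causality, the resulting scenario has no simultaneous capture. ∎

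Theorems 1 and 2 give the characterization

$$
\boxed{\ \text{exact simultaneous capture can be guaranteed}\iff M_i\le\frac{v_i^3}{32\rho_i^2}\ \text{ for all }i.\ }
$$

The proofs have two further consequences. First, one vehicle can guarantee arrival at a prescribed time $T\ge(r(0)+35\rho)/v$ if and only if $\mu\le1/32$. For necessity, apply Lemma 5 with $T_0=T$. Second, Theorem 2 also holds on a permanently complete graph if messages have any fixed positive delay, since $3\varepsilon$ can be chosen smaller than that delay.

The next result removes outages and delays altogether.

**Theorem 3.** *Suppose that the vehicles have a common ratio $\rho_i/v_i$ and that*

$$
\min_i\mu_i>\frac1{32}+\frac1{4\sqrt{n-1}}.
$$

*For every causal law, including a centralized one, and every initial configuration with $r_i(0)>0$, some speeds $V_i\in\mathcal S(\mu_i)$ prevent simultaneous capture at all times.*

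*Proof.* Normalize each vehicle separately; the time unit is common. Set $N=n-1$ and $\mu=\min_i\mu_i$. Fix $\varepsilon<1/14$ small enough for Lemma 5, with $2\varepsilon<\min_ir_i(0)$. Start with all speeds equal to one, and let $T_0$ be the first simultaneous capture time, if there is one. Every vehicle is on final approach at $t_a$.

Start all vehicles on pulse $0$. At each $\hat t_j$, for $j=1,\dots,N$, select a vehicle with the largest $H$ among those still on pulse $0$, and transfer it to pulse $j$. This defines admissible speed histories, because the two pulses agree until $\hat t_j$ and the law is causal.

One vehicle remains on pulse $0$, and the selection rule ensures (15). By Lemma 5, no simultaneous capture occurs in $[t_a,t_a+1]$. Repeat the construction as in Theorem 2. ∎

Thus $1/32$ is also the largest tolerance valid for all swarm sizes on the always-connected networks considered in [1].

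### C. Optimal accuracy for rougher speeds

Throughout this subsection, the vehicles have a common ratio $t_c=\rho_i/v_i$ and start with $r_i(0)\ge\rho_i$. The lower bounds come from repeatedly speeding up whichever of two vehicles is nearer to the target.

Work in normalized units. Divide time into cells of equal length, and fix a measurable function $b(t)\in[0,\beta]$. On each cell, give speed $1+b$ to whichever of vehicles 1 and 2 has the smaller range at the start of the cell, breaking ties arbitrarily. Give speed $1$ to all other vehicles. Under a causal law, this defines the speeds inductively.

**Lemma 6.** *Suppose that vehicles 1 and 2 reach the target at $t_1$ and $t_2$. Put $t_*=\min\{t_1,t_2\}$ and $\Delta=|t_1-t_2|$. If $\theta>0$, the number $t_*-\theta$ is an integer multiple of the cell length, and $(1+\beta)(\theta+\Delta)\le1$, then*

$$
(1+\beta)\Delta\ge\int_{t_*-\theta}^{t_*}b\,dt-\frac{(1+\beta)^3(\theta+\Delta)^3}{24}. \tag{16}
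$$

*Proof.* The initial ranges give $t_*\ge1/(1+\beta)\ge\theta$. At time $t\in[t_*-\theta,t_*)$, both remaining lengths are at most $(1+\beta)(t_*-t+\Delta)\le1$. Item 1 of Lemma 4 gives

$$
0\le V_i(1-\cos\sigma_i)\le\tfrac18(1+\beta)^3(t_*-t+\Delta)^2=:f(t).
$$

On each cell, the range of the initially farther vehicle minus that of the nearer one has derivative at least $b-f$. Hence $|r_1-r_2|$ grows by at least $\int(b-f)\,dt$ over each full cell and over the last partial cell. Summing, and using $|r_1(t_*)-r_2(t_*)|\le(1+\beta)\Delta$, proves (16). ∎

**Theorem 4.** *Let all speeds lie in $\mathcal B(\delta)$. For every $\delta>0$, a distributed law guarantees*

$$
\Sigma\le\frac{8\sqrt2}{3}\,t_c\,\delta^{3/2}
$$

*over every $D$-connected network. Conversely, for sufficiently small $\delta$, every causal law has a scenario with*

$$
\Sigma\ge t_c\Big(\frac{4\sqrt2}{3}\,\delta^{3/2}-C\delta^2\Big),
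$$

*where $C$ is an absolute constant.*

*Proof.* Take $t_c=1$ and apply Lemma 2. Set

$$
E=\int_0^\infty\Big(\delta-\frac{h^2}{32}\Big)_+dh=\frac{8\sqrt2}{3}\delta^{3/2},\qquad
P(t_0)=10+E,\qquad \nu=\min\Big\{V-1,\frac{\tau_+^2}{32}\Big\},
$$

and let $\dot P=-V+\nu$. For $t\le T$,

$$
P(t)-\tau=E-\int_{t_0}^t\Big(V(t')-1-\frac{(T-t')^2}{32}\Big)_+dt'\in[0,E].
$$

Thus $P$ is a budget with $v=1$. After $T$, it decreases at rate at least one. By Lemma 3, every vehicle arrives in $[T,T+E]$.

For the converse, use Lemma 6 with $b\equiv\beta=\delta$, cells of length $\delta$, and $\theta\in[\sqrt{8\delta},\sqrt{8\delta}+\delta)$. If a vehicle never arrives, or if $\Delta>\delta$, the bound holds for small $\delta$. Otherwise, (16) gives

$$
\Sigma\ge\Delta\ge\delta\sqrt{8\delta}-\frac{(8\delta)^{3/2}}{24}-O(\delta^2)=\frac{4\sqrt2}{3}\delta^{3/2}-O(\delta^2).\qquad∎
$$

A relative speed error of size $\delta$ perturbs the rate of a nominal time-to-go by an amount of order $\delta$. It is therefore one physical source of a bounded-rate uncertainty like that in [1]. Theorem 4 shows that, with a bounded turning radius, this source cannot be rejected exactly, however small it is.

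To treat intermediate regularity, define

$$
\Phi(\omega)=\int_0^1\big(\omega(h)-h^2\big)_+\,dh.
$$

**Theorem 5.** *Let $\omega\ge0$ be nondecreasing, with $\omega(h)/h^2$ nonincreasing and $\omega(1)\le1$. Let all speeds lie in $\mathcal H(\omega)$. A distributed law guarantees $\Sigma\le4t_c\Phi(1536\,\omega)$ over every $D$-connected network. Every causal law has a scenario with $\Sigma\ge t_c\Phi(\omega/36)$.*

*In particular, for $\omega(h)=\delta h^\alpha$ with fixed $0\le\alpha<2$, the optimal worst-case spread is*

$$
\Theta\big(t_c\,\delta^{3/(2-\alpha)}\big)\qquad\text{as }\delta\to0,
$$

*with constants depending only on $\alpha$.*

*Proof.* Take $t_c=1$ and apply Lemma 2, so that $T\ge35$. With $S(t)=\int_0^tV$, define on $[t_0,T]$

$$
F(t)=2S(t)-3S(t-\tau)+S(t-2\tau).
$$

This forecast uses only past speeds. It satisfies $F(T)=0$ and $\dot F=-V+\gamma$, where

$$
\gamma=3\big(V(t)-2V(t-\tau)+V(t-2\tau)\big),\qquad|\gamma|\le3\omega(\tau).
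$$

Let $\hat\gamma$ be $\gamma$ clipped to $[-\tau^2/512,\tau^2/512]$, and put

$$
E=\int_0^{10}\Big(3\omega(h)-\frac{h^2}{512}\Big)_+dh,\qquad
P(t_0)=F(t_0)+E-\frac{1000}{1536},\qquad \nu=\hat\gamma+\frac{\tau^2}{512}.
$$

Set $\nu=0$ after $T$, and let $\dot P=-V+\nu$. Then $0\le\nu\le\tau_+^2/256$ and

$$
P(T)=E-\int_{t_0}^T(\gamma-\hat\gamma)\,dt\in[0,2E].
$$

For $t\in[t_0,T]$, it follows that $P(t)=P(T)+\int_t^T(V-\nu)\ge\tau/2$. Thus $P$ is a budget with $v=1/2$, and all vehicles arrive in $[T,T+2E]$. Since $\omega(10h)\le100\,\omega(h)$,

$$
2E=\frac1{256}\int_0^{10}\big(1536\,\omega(h)-h^2\big)_+dh\le4\Phi(1536\,\omega).
$$

For the converse, assume $\Phi(\omega/36)>0$. The two monotonicity conditions make $\omega$ continuous on $(0,\infty)$. Since $\omega(1)\le1$, there is $h\in(0,1/6]$ with $\omega(h)=36h^2$. The integrand of $\Phi(\omega/36)$ vanishes beyond $h$ and is at most $h^2$ before it. Hence $\Phi(\omega/36)\le h^3$.

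Use Lemma 6 with cells of length $2h$ and

$$
b(t)=\beta\sin^2\frac{\pi t}{2h},\qquad \beta=\frac{\omega(h)}5\le\frac15.
$$

Both $b$ and $\dot b$ vanish at the cell boundaries. The resulting speeds therefore have second differences, at any lag $h'$, bounded by

$$
\min\{2\beta,\ 5\beta(h'/h)^2\}\le\omega(h)\min\{1,(h'/h)^2\}\le\omega(h').
$$

They are thus admissible. Suppose that $\Delta\le h^3$, and choose $\theta\in[2h,4h)$ aligned with the cells. Then $\theta+\Delta\le4.03h$, so Lemma 6 applies. The integral of $b$ in (16) is at least $\beta h=7.2h^3$. Consequently,

$$
1.2\Delta\ge7.2h^3-\frac{1.2^3\cdot4.03^3}{24}h^3>2.4h^3,
$$

a contradiction. Therefore $\Sigma>h^3\ge\Phi(\omega/36)$.

Finally, for $0<\kappa\le1$,

$$
\Phi(\kappa h^\alpha)=\Big(\frac1{1+\alpha}-\frac13\Big)\kappa^{3/(2-\alpha)},
$$

which gives the last assertion. ∎

## IV. Numerical Illustration

The following values are evaluations of the bounds, not simulation results. A speed of $400$ m/s and a lateral acceleration of $40\,g$, as in the examples of [1], correspond to $\rho\approx408$ m and $t_c\approx1.02$ s. For this radius and minimum speed, the threshold is $|\ddot V|\approx12$ m/s³. If the speed is only confined to a band of width $1\%$, Theorem 4 guarantees a spread below $4$ ms. This bound does not grow with the initial ranges or the swarm size.

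The results also bound the case of a fixed lateral acceleration limit $a_{\max}$. For speeds in $[v,(1+\delta)v]$, this limit lies between the constraints given by the radii $v^2/a_{\max}$ and $(1+\delta)^2v^2/a_{\max}$. Theorem 1 then gives exact capture when $M\le a_{\max}^2/(32v(1+\delta)^4)$. The pulses in Theorem 2 fit inside any band with $\delta>0$, so no distributed guarantee exists when $M>a_{\max}^2/(32v)$.

## V. Conclusions

For curvature-bounded vehicles with exactly measured exogenous speeds, we characterized exact simultaneous capture over switched networks with brief outages. It can be guaranteed precisely when the bound on each speed's second derivative is at most $v_i^3/(32\rho_i^2)$. One agreement on the arrival time suffices to attain this threshold. For vehicles with identical normalized parameters, full information improves it by a vanishing amount as the swarm grows. Under the conditions of Section III-C, we also found the optimal order of the arrival spread for rougher speeds.

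Two constants remain undetermined: the threshold for a fixed number of vehicles with uninterrupted, instantaneous communication, and the leading constant in Theorem 4. The construction uses a holding orbit and instantaneous changes of curvature. Field-of-view limits, autopilot lag, measurement noise, and moving targets require further analysis.
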